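# DIMENSION-FREE POLYLOGARITHMIC COMPLEXITY OF VARIATIONAL INEQUALITIES OVER NONDEGENERATE GAUSSIAN SPLIT FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the point that viscosity methods select in a split feasibility problem with arbitrary closed convex sets and an independent Gaussian matrix. We assume dimension-free bounds on this point, its multiplier and the contraction coefficient, together with a nondegeneracy condition that holds when the target set stays away from the origin. Outside an event of exponentially small probability, the point can then be computed to accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ projections, matrix-vector products and evaluations of the contraction, independently of the dimensions. The method is an explicit iteration for accuracies down to an exponentially small level, and a cutting plane method below it. The proof rests on a Gaussian comparison theorem for maximal monotone operators.

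**Keywords.** Split feasibility problem; Monotone operator; Viscosity approximation; Gaussian matrix; Error bound.

## 1. Introduction

Let $C\subset\mathbb R^d$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $T$ be an $m\times d$ matrix. The split feasibility problem of Censor and Elfving [9] asks for a point of $\Omega=C\cap T^{-1}(Q)$. Given a contraction $f$, viscosity methods [14] select the solution of the variational inequality

$$x^\dagger\in\Omega,\qquad \langle (I-f)x^\dagger,x-x^\dagger\rangle\ge0\quad\forall x\in\Omega. \tag{1.1}$$

For $f\equiv u$, this is the point of $\Omega$ nearest to $u$.

In 2020, Truong, Nguyen and Nguyen [19] proved the strong convergence of a Mann-viscosity method for split common null point and fixed point problems. For (1.1), their method reads

$$e_{n+1}=\beta_ne_n+(1-\beta_n)[\alpha_nf(e_n)+(1-\alpha_n)Ue_n],\qquad U=(I-\delta T^*(I-P_Q)T)P_C,$$

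where $\sum\alpha_n(1-\beta_n)=\infty$. They tested it on random $50\times40$ matrices. With constant $f$, it needed between 78,401 and 154,551 steps to bring the squared residual below $10^{-4}$. Slow convergence is built into the scheme, because

$$\alpha_n(1-\beta_n)\|f(x^\dagger)-x^\dagger\|\le\|e_{n+1}-x^\dagger\|+\|e_n-x^\dagger\|.$$

Thus the errors are not summable unless $f(x^\dagger)=x^\dagger$. We ask whether random instances of (1.1) are themselves hard.

The known general rates for such selection problems are polynomial, even under error bounds; see Pang [17] and Barros et al. [4]. In the worst case this cannot be avoided. Ouyang and Xu [15] showed that, in large dimension, a bound on the multiplier does not allow any deterministic first-order method to guarantee an error below the order $1/n$ after $n$ steps.

For Gaussian matrices, solvability and the asymptotics of convex programs are well understood [2, 12, 18]. Projected gradient methods converge linearly to a planted solution, or up to the statistical error [1, 16]. Those results use the geometry of the constraints at a point that does not depend on $T$. State evolution for message passing [7] allows general Lipschitz mappings, but describes a fixed number of steps as the dimension tends to infinity. In (1.1), the solution depends on $T$, and high accuracy depends on the geometry of $C$ and $Q$ near it at very small scales.

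We put $N=d+m$, let $T$ have independent $\mathcal N(0,1/N)$ entries, and prove three results.

- Theorem 3.1 compares the solution of a slightly perturbed inclusion $0\in Ax+T^*B(Tx)$ with resolvents evaluated at independent Gaussian vectors, on the region where the solution and its multiplier are bounded above and away from zero. The maximal monotone operators need not be subdifferentials.
- Theorem 3.2 gives a dimension-free error bound at nondegenerate points of the regularization path when $A$ is strongly monotone. It holds down to scale $e^{-cN}$ and controls every direction except the length of the multiplier.
- Theorem 3.3 solves (1.1) with $O(\log^2(1/\varepsilon))$ evaluations, outside an event of exponentially small probability, under conditions C1)–C3) below. The sets need not be polyhedral, smooth, strictly convex or products.

Section 4 verifies these conditions for bounded sets at any fixed margin above the solvability threshold, when $Q$ stays away from the origin. It also treats the split common null point problem. Section 5 contains two examples.

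The proof of Theorem 3.1 is a first moment computation of Kac-Rice type. Asgari, Montanari and Saeed [3] used such computations for smooth empirical risks.

## 2. Preliminaries

Throughout, $T$ and the vectors $g,g'\in\mathbb R^d$, $h,h'\in\mathbb R^m$ are independent and have independent $\mathcal N(0,1/N)$ entries.

The letters $c,K$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the numerical parameters of the statement at hand. They never depend on the dimensions, sets or operators. An event is *rare* if its probability is at most $Ke^{-cN}$. By enlarging $K$, we may assume that $N$ is large when proving that an event is rare.

If $F$ is a real $L$-Lipschitz function of these Gaussian entries, then

$$\mathbb E e^{u(F-\mathbb EF)}\le e^{u^2L^2/(2N)},\qquad u\in\mathbb R. \tag{2.1}$$

It is rare that any of $\|T\|,\|g\|,\|g'\|,\|h\|,\|h'\|$ exceeds $2$. For a fixed matrix $H$ with $\|H\|\le L$ and a fixed $\chi>0$, the event $|\langle g,Hg\rangle-N^{-1}\operatorname{tr}H|>\chi$ is rare. See [8] for these facts.

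We use standard facts on monotone operators from [5]. In particular, if $A$ is maximal monotone and $\kappa>0$, then $(x,a)\mapsto a+\kappa x$ is a bi-Lipschitz bijection of the graph $G(A)$ onto the whole space. The eigenvalues of a monotone matrix have nonnegative real parts, and its principal minors are nonnegative.

We write $N_C$ for the normal cone operator and $P_x^\perp$ for the orthogonal projection onto $x^\perp$. We also put

$$\epsilon_N=N^{-1/3},\qquad W_T=\begin{pmatrix}0&T^*\\-T&0\end{pmatrix}.$$

**Lemma 2.1.** (Gordon [12]; see also [18].) *Let $\mathcal I,\mathcal J$ be compact metric spaces, and let $v:\mathcal I\to\mathbb R^m$, $e:\mathcal J\to\mathbb R^d$ and $\psi:\mathcal I\times\mathcal J\to\mathbb R$ be continuous. For every real $u$,*

$$\mathbb P\Big(\min_{\mathcal I}\max_{\mathcal J}\{\langle v,Te\rangle+\psi\}<u\Big)\le2\,\mathbb P\Big(\min_{\mathcal I}\max_{\mathcal J}\{\|v\|\langle g,e\rangle+\|e\|\langle h,v\rangle+\psi\}\le u\Big).$$

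The next lemma describes the increments of a Lipschitz mapping, with constants that do not depend on the scale. Its first step is related to the second-order Stein formula [6] and to the concentration of intrinsic volumes [2].

**Lemma 2.2.** *Let $L,\chi>0$. There is $\sigma_0>0$ with the following property. Let $F:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz with $\|F(0)\|\le L$, let $0<\sigma\le\sigma_0$, and put $e=(F(g+\sigma g')-F(g))/\sigma$. Then, outside a rare event,*

$$|\langle g',e\rangle-\langle g,F(g)\rangle|+|\langle g,e\rangle|+|\langle F(g),e\rangle|\le\chi.$$

*All constants depend only on $L$ and $\chi$. The same holds in $\mathbb R^m$ with $h,h'$.*

*Proof.* For $|u|\le1/(2L)$, the mapping $I+uF$ is a bi-Lipschitz bijection. A change of variables gives

$$\mathbb E\Big[\det(I+uF'(g))\exp\big(-Nu\langle g,F(g)\rangle-Nu^2\|F(g)\|^2/2\big)\Big]=1.$$

We have $\log\det(I+uF')\ge u\operatorname{tr}F'-Nu^2L^2$. Also, $\|F(g)\|\le3L$ when $\|g\|\le2$. Hence

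$$\mathbb E\big[e^{u(\operatorname{tr}F'(g)-N\langle g,F(g)\rangle)};\ \|g\|\le2\big]\le e^{6Nu^2L^2}.$$

By Markov's inequality, any fixed deviation of $N^{-1}\operatorname{tr}F'(g)$ from $\langle g,F(g)\rangle$ is rare.

Almost surely, $e=\int_0^1e_u\,du$, where $e_u=F'(g+u\sigma g')g'$. Let $Y_u$ be the expression in the statement with $e_u$ in place of $e$. Fix $u$, and put

$$b=\sqrt{1+u^2\sigma^2},\quad v=(g+u\sigma g')/b,\quad v'=(g'-u\sigma g)/b,\quad F_u=F(b\,\cdot).$$

Then $(v,v')$ has the law of $(g,g')$. When $\|g\|,\|g'\|\le2$, the quantity $Y_u$ differs by $O(\sigma)$ from

$$|\langle v',F_u'(v)v'\rangle-\langle v,F_u(v)\rangle|+|\langle v,F_u'(v)v'\rangle|+|\langle F_u(v),F_u'(v)v'\rangle|.$$

Condition on $v$ and use concentration of the quadratic and linear forms in $v'$. Then apply the first step to $F_u$. For small $\sigma_0$, this shows that $\{Y_u>\chi/2\}$ is rare, uniformly in $u$ and $\sigma$.

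Finally, $Y_u\le K$ when $\|g\|,\|g'\|\le2$. In that case, $\int_0^1Y_u\,du>\chi$ forces the set $\{u:Y_u>\chi/2\}$ to have measure at least $\chi/(2K)$. This is rare by Fubini's theorem and Markov's inequality. □

**Lemma 2.3.** *Let $E_1,E_2$ be monotone matrices of orders $d,m$, and let $E=\operatorname{diag}(E_1,E_2)$. Let $x,\lambda\ne0$ and $T^\circ=P_\lambda^\perp TP_x^\perp$. For $0\le k\le\min\{d,m\}$, let $\kappa_k,\nu_k\ge\epsilon_N$ satisfy*

$$(\kappa_k-\epsilon_N)(\nu_k-\epsilon_N)=k/N.$$

*Then there is a function $\Lambda$ of $T^\circ$ such that $0\le\det(E+W_T)\le\Lambda$ whenever $\|T\|\le2$, and*

$$(\mathbb E\Lambda^2)^{1/2}\le e^{KN^{2/3}}\sum_ke^{-k}\det(E_1+\kappa_kI)\det(E_2+\nu_kI),$$

*where $K$ is an absolute constant.*

*Proof.* Put $\ell(T)=\log\det(E+\epsilon_NI+W_T)$. Monotonicity gives

$$0\le\det(E+W_T)\le e^{\ell(T)},\qquad \|(E+\epsilon_NI+W_T)^{-1}\|\le1/\epsilon_N.$$

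So $\ell$ is $(2/\epsilon_N)$-Lipschitz in the nuclear norm, and $(2\sqrt N/\epsilon_N)$-Lipschitz in the Frobenius norm. The nuclear norm of $T-T^\circ$ is at most $2\|T\|$. We may therefore take $\Lambda=\exp(\ell(T^\circ)+8/\epsilon_N)$. By (2.1) and Jensen's inequality,

$$(\mathbb E\Lambda^2)^{1/2}\le\exp\big(\mathbb E\ell(T)+16/\epsilon_N+4/\epsilon_N^2\big)\le e^{20N^{2/3}}\,\mathbb Ee^{\ell(T)}.$$

We compute the last expectation as Godsil and Gutman [11] did for matching polynomials. A term in the Leibniz expansion has nonzero mean only if each entry of $T$ that it uses occurs twice. Such an entry corresponds to a transposition and contributes $1/N$. Writing $\mathsf e_j$ for the sum of the principal minors of order $j$, we get

$$\mathbb Ee^{\ell(T)}=\sum_kk!\,N^{-k}\,\mathsf e_{d-k}(E_1+\epsilon_NI)\,\mathsf e_{m-k}(E_2+\epsilon_NI).$$

The principal minors are nonnegative, so

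$$(\kappa_k-\epsilon_N)^k\mathsf e_{d-k}(E_1+\epsilon_NI)\le\det(E_1+\kappa_kI),$$

and similarly for $E_2$. It remains to use $k!\,k^{-k}\le3\sqrt N e^{-k}$, where $0^0=1$. □

## 3. Main results

Let $A$ and $M$ be deterministic maximal monotone operators on $\mathbb R^d$ and $\mathbb R^m$. For $R\ge1$, let $\mathcal G_R$ be the set of all $\omega=(x,a,\lambda,y)\in G(A)\times G(M)$ with $\|x\|,\|\lambda\|\in[1/R,R]$. Put $T_\omega=P_\lambda^\perp TP_x^\perp$.

We compare the coupled system

$$a+T^*\lambda=\rho g,\qquad y-Tx=\rho h \tag{3.1}$$

with the decoupled system

$$a+\kappa x=sg,\qquad y+\nu\lambda=rh. \tag{3.2}$$

For $\rho=0$ and $M=B^{-1}$, system (3.1) expresses $0\in Ax+T^*B(Tx)$. For positive parameters $\vartheta=(r,s,\kappa,\nu)$, system (3.2) has a unique solution $\omega_\vartheta\in G(A)\times G(M)$.

**Theorem 3.1.** *For each $R\ge1$ there is $K$ with the following property. Let $\mathcal E$ be a closed subset of $\mathcal G_R\times\mathbb R^{m\times d}$. Put $p(\omega)=\mathbb P((\omega,T_\omega)\in\mathcal E)$ for fixed $\omega\in\mathcal G_R$, and $p=0$ elsewhere. Let $0<\rho\le\epsilon_N$.*

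*The probability that $\|T\|,\|g\|,\|h\|\le2$ and that some solution $\omega\in\mathcal G_R$ of* (3.1) *satisfies $(\omega,T_\omega)\in\mathcal E$ is at most*

$$\rho^{-1}e^{KN^{2/3}}\sup_\vartheta\big(\mathbb E[p(\omega_\vartheta);\ \mathcal C_\vartheta]\big)^{1/2}. \tag{3.3}$$

*The supremum is over $r,s\in[1/R,R]$ and $\kappa,\nu\in(0,K]$, and $\mathcal C_\vartheta$ is the event that $\omega_\vartheta$ satisfies*

$$\big|\|x\|-r\big|+\big|\|\lambda\|-s\big|+|\langle g,x\rangle-\nu s|+|\langle h,\lambda\rangle-\kappa r|\le K\epsilon_N. \tag{3.4}$$

*Proof.* First, we bound the probability by an integral. Let $J=(I+A)^{-1}\times(I+M)^{-1}$. Parametrize the graphs by $w\in\mathbb R^N$, with $(x,\lambda)=Jw$ and $(a,y)=w-Jw$. Then (3.1) reads

$$\Psi_T(w):=w-Jw+W_TJw=\rho(g,h).$$

Every solution under consideration satisfies

$$\omega\in\mathcal G_R,\qquad\|a\|,\|y\|\le4R,\qquad|\langle a,x\rangle+\langle y,\lambda\rangle|\le4R\rho. \tag{3.5}$$

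Let $q_\rho$ be the density of $\rho(g,h)$. Apply the area formula [10] to the Lipschitz mapping $\Psi_T$ for each fixed $T$. The probability is at most

$$\int\mathbb E\big[q_\rho(\Psi_T(w))\,|\det\Psi_T'(w)|;\ \|T\|\le2,\ (\omega,T_\omega)\in\mathcal E\big]\,dw, \tag{3.6}$$

where the integral is over the set (3.5).

Divide this set into at most $KN$ cells. On each cell, the quantities $\|x\|$, $\|\lambda\|$ and $\langle y,\lambda\rangle/(\|x\|\|\lambda\|)$ are to be within $\epsilon_N$ of fixed numbers $r,s\in[1/R,R]$ and $\alpha=O(1)$. On one cell,

$$\langle y,\lambda\rangle=\alpha rs+O(\epsilon_N),\qquad\langle a,x\rangle=-\alpha rs+O(\epsilon_N). \tag{3.7}$$

For $0\le k\le\min\{d,m\}$, choose $u_k,v_k\ge0$ with $u_k-v_k=\alpha$ and $u_kv_k=k/N$. Put

$$\kappa_k=u_ks/r+\epsilon_N,\qquad\nu_k=v_kr/s+\epsilon_N.$$

These numbers are at most $K$. Let $D_k(w)$ be the Jacobian of the bi-Lipschitz bijection

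$$w\mapsto(a+\kappa_kx,\ y+\nu_k\lambda). \tag{3.8}$$

Next, we bound the integrand. The vector $\Psi_T(w)$ depends only on $T-T_\omega$, which is independent of $T_\omega$. If $J'(w)$ is invertible, then $\Psi_T'=(E+W_T)J'$, where $E=(J')^{-1}-I$ is monotone and block diagonal. By Lemma 2.3 and the Cauchy-Schwarz inequality, the integrand in (3.6) is at most

$$e^{KN^{2/3}}\pi(w)\,p(\omega)^{1/2}\sum_ke^{-k}D_k(w),\qquad\pi(w)=\mathbb E\,q_\rho(\Psi_T(w)). \tag{3.9}$$

If $J'$ is singular, replace it in the determinants by $(1-u)J'+uI$ and let $u\downarrow0$. Thus (3.9) holds almost everywhere.

Now $\pi(w)$ is the density of $(T^*\lambda-\rho g,\ Tx+\rho h)$ at $(-a,y)$. The vectors $T^*\lambda-\rho g$ and $P_\lambda^\perp(Tx+\rho h)$ are independent and isotropic Gaussian in $\mathbb R^d$ and $\lambda^\perp$. Their coordinate variances are $(\|\lambda\|^2+\rho^2)/N$ and $(\|x\|^2+\rho^2)/N$. The conditional density of the one remaining coordinate is at most $\sqrt N/\rho$. Let $\psi_n(\cdot\,;s)$ denote the density of $\mathcal N(0,s^2I_n/N)$. Since $\|P_\lambda^\perp y\|^2=\|y\|^2-\alpha^2r^2+O(\epsilon_N)$, we obtain

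$$\pi(w)\le\rho^{-1}e^{KN^{2/3}}\psi_d(a;s)\psi_m(y;r)e^{N\alpha^2/2}.$$

From (3.7),

$$\begin{aligned}\frac{\|a+\kappa_kx\|^2-\|a\|^2}{s^2}+\frac{\|y+\nu_k\lambda\|^2-\|y\|^2}{r^2}&=u_k^2+v_k^2-2\alpha(u_k-v_k)+O(\epsilon_N)\\&=\frac{2k}N-\alpha^2+O(\epsilon_N).\end{aligned}$$

The exponential factors therefore cancel:

$$\pi(w)e^{-k}\le\rho^{-1}e^{KN^{2/3}}\psi_d(a+\kappa_kx;s)\,\psi_m(y+\nu_k\lambda;r). \tag{3.10}$$

Finally, insert (3.10) into (3.9) and make the change of variables (3.8). Apart from the prefactor, the $k$th integral becomes the expectation of $p(\omega_\vartheta)^{1/2}$ over the event that $\omega_\vartheta$ lies in the cell, where $\vartheta=(r,s,\kappa_k,\nu_k)$. On the cell,

$$\langle a+\kappa_kx,x\rangle=\nu_ks^2+O(\epsilon_N),\qquad\langle y+\nu_k\lambda,\lambda\rangle=\kappa_kr^2+O(\epsilon_N),$$

so (3.4) holds. Jensen's inequality and summation over $k$ and the cells give (3.3). □

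Now let $A$ be maximal monotone and $\mu$-strongly monotone, and let $B$ be maximal monotone with $\overline{D(B)}=Q$. For $t\ge0$ and $z=(x,\lambda)$, define

$$\Phi_tz=(Ax+T^*\lambda)\times(B^{-1}\lambda+t\lambda-Tx).$$

For $t>0$, this operator has a unique zero $z_t=(x_t,\lambda_t)$, which is continuous in $t$. Also put

$$\varphi(r)=\mathbb E\operatorname{dist}(rh,Q).$$

The function $\varphi$ is convex, even and $1$-Lipschitz. Hence it is nondecreasing on $[0,\infty)$, and $\varphi\ge\operatorname{dist}(0,Q)$.

Strong monotonicity controls the variable $x$. The next theorem shows that the Gaussian coupling controls $\lambda$ as well, except for its length.

**Theorem 3.2.** *Let $\mu,\eta,\zeta\in(0,1]$ and $R\ge1$. There are $c,K$ such that, for all deterministic $A,B$ as above, the following holds with probability at least $1-Ke^{-cN}$. Whenever*

$$e^{-cN}\le t\le\frac\eta{8R},\qquad\|x_t\|,\|\lambda_t\|\in[1/R,R],\qquad\varphi(\|x_t\|)\ge\eta,$$

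*every $z=(x,\lambda)$ with $\|z-z_t\|\le R$ satisfies*

$$\operatorname{dist}(\lambda,\mathbb R\lambda_t)\le\zeta\|z-z_t\|+K\operatorname{dist}(0,\Phi_tz)+e^{-cN}. \tag{3.11}$$

*Proof.* First, we fix a maximal monotone operator $M$ and a scale $\tau\in(0,2R]$. Let $\theta\in(0,1)$ be a small constant, to be chosen below. For $\omega\in\mathcal G_{2R}$, let $\mathcal S(\omega)$ be the compact set of all $\Delta=(\Delta x,\Delta a,\Delta\lambda,\Delta y)$ such that $\omega+\tau\Delta\in G(A)\times G(M)$ and

$$\|\Delta x\|,\|\Delta y\|\le\theta^2,\quad\|\Delta a\|\le3,\quad\|\Delta\lambda\|\le1,\quad\|P_\lambda^\perp\Delta\lambda\|\ge\zeta/5.$$

Let $\mathcal E$ be the closed set of pairs $(\omega,Z)$ such that $\operatorname{dist}(y,Q)\le\eta/4$, $\varphi(\|x\|)\ge3\eta/4$, and

$$\|Z^*\Delta\lambda+P_x^\perp(\Delta a-\beta a)\|\le2\theta^2\quad\text{for some }\Delta\in\mathcal S(\omega),\ |\beta|\le2R. \tag{3.12}$$

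We claim that, for a suitable $\theta$ and some $c_1>0$,

$$\mathbb E[p(\omega_\vartheta);\ \mathcal C_\vartheta]\le Ke^{-c_1N}, \tag{3.13}$$

uniformly in $M$, $\tau$ and the parameters $\vartheta$ of Theorem 3.1, applied with $2R$.

Suppose that $\nu<\eta/(8R)$. If $p(\omega_\vartheta)>0$ and $\mathcal C_\vartheta$ holds, then

$$\operatorname{dist}(rh,Q)\le\eta/4+2R\nu\le\eta/2,\qquad\varphi(r)\ge3\eta/4-K\epsilon_N.$$

This is rare by (2.1). So we may assume that $\nu\ge\eta/(8R)$.

The mappings $F_1=(A+\kappa I)^{-1}(s\,\cdot)$ and $F_2=(M+\nu I)^{-1}(r\,\cdot)$ are then $K$-Lipschitz, and $x=F_1(g)$, $\lambda=F_2(h)$. We may also assume that $\|F_i(0)\|\le K$. Otherwise, $\omega_\vartheta\in\mathcal G_{2R}$ forces $\|g\|>2$ or $\|h\|>2$, which is rare.

For fixed $\omega$ with $p(\omega)>0$, write $v=P_\lambda^\perp\Delta\lambda$. Lemma 2.1, with auxiliary vectors $-g',-h'$, gives

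$$p(\omega)\le2\,\mathbb P\big(X(\omega)\le9R\theta^2/\mu\big), \tag{3.14}$$

where

$$X(\omega)=\min_{\substack{\Delta\in\mathcal S(\omega)\\|\beta|\le2R}}\ \max_{\substack{e\perp x\\\|e\|\le4R/\mu}}\big\{-\|v\|\langle g',e\rangle-\|e\|\langle h',v\rangle+\langle\Delta a-\beta a,e\rangle\big\}.$$

To bound $X(\omega_\vartheta)$ from below, put $\sigma=\theta\tau$ and

$$e_1=\frac{F_1(g+\sigma g')-F_1(g)}\sigma,\qquad e_2=\frac{F_2(h+\sigma h')-F_2(h)}\sigma.$$

Fix $\chi\in(0,1)$ and require that $2R\theta\le\sigma_0$ in Lemma 2.2. On $\mathcal C_\vartheta$, outside a rare event, all four Gaussian vectors have norm at most $2$, and

$$\begin{gathered}\langle g',e_1\rangle=\nu s+O(\chi),\qquad\langle h',e_2\rangle=\kappa r+O(\chi),\\|\langle e_1,x\rangle|+|\langle e_1,a\rangle|+|\langle e_2,\lambda\rangle|+|\langle h',\lambda\rangle|=O(\chi).\end{gathered} \tag{3.15}$$

Here we also used $a=sg-\kappa x$ and the independence of $h'$ and $\lambda$.

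By construction,

$$(x,a)+\sigma(e_1,sg'-\kappa e_1)\in G(A),\qquad(\lambda,y)+\sigma(e_2,rh'-\nu e_2)\in G(M).$$

Monotonicity between these points and $\omega_\vartheta$ gives

$$(\kappa+\mu)\|e_1\|^2\le\nu s^2+O(\chi),\qquad\nu\|e_2\|^2\le\kappa r^2+O(\chi). \tag{3.16}$$

Monotonicity between the same points and $\omega_\vartheta+\tau\Delta$ gives

$$\begin{aligned}\langle\Delta a-\theta(sg'-\kappa e_1),\ \Delta x/\theta-e_1\rangle&\ge0,\\\langle\Delta y/\theta-(rh'-\nu e_2),\ \Delta\lambda-\theta e_2\rangle&\ge0.\end{aligned}$$

Hence $\langle\Delta a,e_1\rangle\le K\theta$ and $\langle rh'-\nu e_2,\Delta\lambda\rangle\le K\theta$ for every $\Delta\in\mathcal S(\omega_\vartheta)$. By (3.15) and (3.16), the latter inequality implies

$$\langle h',v\rangle\le\sqrt{\kappa\nu}\,\|v\|+K(\theta+\sqrt\chi).$$

The vector $e=-P_x^\perp e_1$ is admissible in the definition of $X$, and it yields

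$$X(\omega_\vartheta)\ge\frac\zeta5\,\nu s\Big(1-\sqrt{\frac\kappa{\kappa+\mu}}\Big)-K(\theta+\sqrt\chi).$$

The first term is bounded below by a positive constant. Neither that constant nor the displayed $K$ depends on $\chi$ or $\theta$. Choose $\chi$, and then $\theta$, so small that the right-hand side exceeds $9R\theta^2/\mu$. Together with (3.14), this proves (3.13).

Next, we take a union bound. Put $\rho=e^{-c_1N/8}$. Apply Theorem 3.1 to each $M=B^{-1}+t'I$ with $t'\in\rho\mathbb N\cap(0,1]$, and to each scale $\tau=2R\,2^{-j}\ge\rho$, $j\ge0$. The probabilities sum to at most

$$KN\rho^{-2}e^{KN^{2/3}}e^{-c_1N/2}.$$

So, outside a rare event, $\|T\|,\|g\|,\|h\|\le2$, and for none of these choices does a solution of (3.1) satisfy $(\omega,T_\omega)\in\mathcal E$.

Finally, we deduce (3.11), with $e^{-cN}=\rho^{1/4}$ and with the coefficient $K_0=9/(\mu\theta^4)$. Suppose that it fails for some admissible $t$ and $z$, and put $D=\|z-z_t\|$. Since the left-hand side of (3.11) is at most $D$, we have

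$$D\ge\rho^{1/4},\qquad\operatorname{dist}(0,\Phi_tz)\le D/K_0,\qquad\operatorname{dist}(\lambda,\mathbb R\lambda_t)\ge\zeta D.$$

Choose grid values $t'\in[t,t+\rho]$ and $\tau\in[2D,4D)$. Let $\bar z$ solve $\rho(g,h)\in\Phi_{t'}\bar z$, and let $\bar\omega$ be the corresponding solution of (3.1). The operator $\Phi_{t'}$ is $\mu\rho^{1/4}$-strongly monotone, so $\|\bar z-z_t\|\le K\rho^{3/4}$. For large $N$, it follows that

$$\bar\omega\in\mathcal G_{2R},\qquad\operatorname{dist}(\bar y,Q)\le t'\|\bar\lambda\|\le\eta/4,\qquad\varphi(\|\bar x\|)\ge3\eta/4.$$

Let $\omega$ be the graph point over $z$ that realizes $\operatorname{dist}(0,\Phi_{t'}z)$, and put $\Delta=(\omega-\bar\omega)/\tau$. For large $N$,

$$\|(\Delta x,\Delta\lambda)\|\le1,\quad\|P_{\bar\lambda}^\perp\Delta\lambda\|\ge\zeta/5,\quad\|(\Delta a+T^*\Delta\lambda,\ \Delta y-T\Delta x)\|\le1/K_0.$$

By monotonicity,

$$\mu\|\Delta x\|^2\le\langle\Delta a,\Delta x\rangle+\langle\Delta y,\Delta\lambda\rangle\le1/K_0.$$

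Thus $\|\Delta x\|\le\theta^2/3$, $\|\Delta y\|\le\theta^2$ and $\|\Delta a\|\le3$. So $\Delta\in\mathcal S(\bar\omega)$.

Put $\beta=\langle\Delta\lambda,\bar\lambda\rangle/\|\bar\lambda\|^2$. Since $T^*\bar\lambda=\rho g-\bar a$, we have

$$P_{\bar x}^\perp(\Delta a+T^*\Delta\lambda)=T_{\bar\omega}^*\Delta\lambda+P_{\bar x}^\perp(\Delta a-\beta\bar a+\beta\rho g).$$

Hence (3.12) holds for $(\bar\omega,T_{\bar\omega})$, a contradiction. □

We return to (1.1), and take $A=I-f+N_C$ and $B=N_Q$. The first component of any zero of $\Phi_0$ solves (1.1). We use the following conditions, with $\mu,\eta\in(0,1]$ and $R\ge1$:

C1) $C$, $Q$ and $f:\mathbb R^d\to\mathbb R^d$ are deterministic, and $f$ is $(1-\mu)$-Lipschitz;

C2) $\Phi_0$ has a zero $z^\dagger=(x^\dagger,\lambda^\dagger)$ with $\|z^\dagger\|\le R$;

C3) $\varphi(\|x^\dagger\|)\ge\eta$.

Condition C3) says that a vector as long as $x^\dagger$, but chosen independently of $T$, is mapped to mean distance at least $\eta$ from $Q$. It is automatic if $\operatorname{dist}(0,Q)\ge\eta$.

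Our method fixes the length of the multiplier, applies Tseng's forward-backward-forward step [20], and searches for the length by bisection. Put

$$V(x,\lambda)=(x-f(x)+T^*\lambda,\ -Tx),\qquad\Pi_\delta(x,\lambda)=\big(P_Cx,\ \lambda-\delta P_Q(\lambda/\delta)\big).$$

The mapping $\Pi_\delta$ is the resolvent of $\delta(N_C\times N_Q^{-1})$. The method has parameters $t_0,n_0,K_1$, and its tolerance is $\xi=t_0\varepsilon^2$.

**Initialization.** Starting from $0$, apply the mapping

$$z\mapsto\Pi_{\delta_0}\big(z-\delta_0(Vz+(0,2t_0\lambda))\big),\qquad\delta_0=t_0/25,$$

$n_0$ times. Call the result $z^\circ=(x^\circ,\lambda^\circ)$.

**Run with length $s$.** Put $\delta=1/8$ and start from $z=(x^\circ,s\lambda^\circ/\|\lambda^\circ\|)$. Repeat the following step at most $\lceil K_1\log(1/\varepsilon)\rceil$ times:

$$\begin{aligned}(\tilde x,\hat\lambda)&=\Pi_\delta(z-\delta Vz),\\\tilde z=(\tilde x,\tilde\lambda)&=\big(\tilde x,\ \hat\lambda/\max\{1,\|\hat\lambda\|/s\}\big),\\z^+=(x^+,\lambda^+)&=\tilde z-\delta(V\tilde z-Vz),\qquad v=(z-z^+)/\delta,\\z&\leftarrow(x^+,\ s\lambda^+/\|\lambda^+\|).\end{aligned} \tag{3.17}$$

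The run *succeeds*, and returns $\tilde x$, as soon as $\|v\|\le\xi$. It *fails* if the steps are used up or a division by zero occurs first.

**Search.** Put $s_-=\|\lambda^\circ\|$ and $s_+=R$, and make a run with length $s_-$. While $s_+-s_->\xi$, make a run at the midpoint. The midpoint replaces $s_-$ after a success and $s_+$ after a failure. Output the point returned by the last successful run.

**Theorem 3.3.** *Let $\mu,\eta\in(0,1]$ and $R\ge1$. There are $c,K,t_0,n_0,K_1$, depending only on these three numbers, with the following property. Assume* C1). *Outside an event of probability at most $Ke^{-cN}$, whenever* C2) *and* C3) *hold:*

i) *for every $\varepsilon\in[e^{-cN},1/2]$, the above method outputs a point within $K\varepsilon$ of $x^\dagger$, using at most $K\log^2(1/\varepsilon)$ evaluations of $P_C$, $P_Q$, $f$, $T$ and $T^*$;*

ii) *for every $\varepsilon\in(0,1/2]$ with $\varepsilon<e^{-cN}$, the center of gravity method attains the same accuracy and evaluation bounds.*

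*Proof.* We may assume that $\|T\|\le2$. Then $V$ is monotone and $4$-Lipschitz.

First, we check the assumptions of Theorem 3.2 along the path. Monotonicity gives $\mu\|x_t-x^\dagger\|^2\le t\langle\lambda_t,\lambda^\dagger-\lambda_t\rangle$. Hence

$$\|\lambda_t\|\le R,\qquad\|x_t-x^\dagger\|\le R\sqrt{t/\mu}. \tag{3.18}$$

Since $Tx^\dagger\in Q$, condition C3) gives $\eta\le\operatorname{dist}(0,Q)+\|x^\dagger\|\le3\|x^\dagger\|$.

Let $\hat x=A^{-1}0$, which is deterministic. If $\|\hat x\|\le2R$, then, outside a rare event,

$$2\|\hat x-x^\dagger\|\ge\operatorname{dist}(T\hat x,Q)\ge\varphi(\|\hat x\|)-\eta/2\ge\eta/2-\|\hat x-x^\dagger\|.$$

So $\|\hat x-x^\dagger\|\ge\eta/6$, and this is also true if $\|\hat x\|>2R$. Moreover, $\|x_t-\hat x\|\le2\|\lambda_t\|/\mu$. By (3.18), there is a constant $t_1\in(0,\mu]$ such that, for $0<t\le t_1$,

$$\|z_t\|\le2R,\quad\|x_t\|\ge\eta/4,\quad\varphi(\|x_t\|)\ge\eta/2,\quad\|\lambda_t\|\ge s_0:=\mu\eta/24.$$

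After decreasing $t_1$, Theorem 3.2 applies for $e^{-c'N}\le t\le t_1$, with $\eta/2$ and $\max\{4R,1/s_0\}$ in place of $\eta$ and $R$. We will use it for two values of $\zeta$, and $c'$ denotes the smaller of the two exponents. We take $c\le c'/3$. In case i), we then have $\xi\ge112e^{-c'N}$ for large $N$.

We also need a bound on how $\|\lambda_t\|$ varies. Note that $t\|\lambda_t\|=\operatorname{dist}(Tx_t,Q)$. Let $0<t'<t\le t_1$, $s=\|\lambda_t\|$ and $s'=\|\lambda_{t'}\|$. By monotonicity and the Cauchy-Schwarz inequality,

$$\frac\mu4(ts-t's')^2\le\mu\|x_t-x_{t'}\|^2\le(ts-t's')(s'-s).$$

This forces $s'\ge s$ and $ts-t's'\le4(s'-s)/\mu$. Therefore,

$$\|\lambda_{t'}\|-\|\lambda_t\|\ge c_2(t-t'),\qquad c_2=\mu s_0/5. \tag{3.19}$$

Next, we prove that a run converges linearly near the path. In (3.17), write $\hat\lambda=(1+\delta\tilde t)\tilde\lambda$, where $\tilde t\ge0$, and $\tilde t=0$ unless $\|\tilde\lambda\|=s$. The values of $N_Q$ are cones. So, with $v=(v_1,v_2)$,

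$$v\in\Phi_{\tilde t}\tilde z,\qquad\tilde ts=\operatorname{dist}(T\tilde x+v_2,Q),\qquad\|v\|\le12\|z-\tilde z\|. \tag{3.20}$$

Suppose that $s=\|\lambda_t\|$ with $t\in[e^{-c'N},t_1]$, and put $\tau=\|z-z_t\|$. The vectors $\tilde t\tilde\lambda$ and $t\lambda_t$ are normal to the ball of radius $s$ at $\tilde\lambda$ and $\lambda_t$. Hence

$$\langle v,\tilde z-z_t\rangle\ge\mu\|\tilde x-x_t\|^2. \tag{3.21}$$

Consequently,

$$\begin{aligned}\|z^+-z_t\|^2&=\tau^2-2\delta\langle v,\tilde z-z_t\rangle+\|z^+-\tilde z\|^2-\|z-\tilde z\|^2\\&\le\tau^2-\tfrac34\|z-\tilde z\|^2.\end{aligned} \tag{3.22}$$

In particular, $\|v\|\le14\tau$.

Assume that $4e^{-c'N}\le\tau\le s_0/2$, and write $\|z-\tilde z\|=\beta\tau$. If $\beta\le1$, then $\|\tilde z-z_t\|\le2\tau$, and (3.20) and (3.21) give, in turn,

$$\|\tilde x-x_t\|\le K\sqrt\beta\,\tau,\qquad|\tilde t-t|s\le K\sqrt\beta\,\tau,\qquad\operatorname{dist}(0,\Phi_t\tilde z)\le K\sqrt\beta\,\tau.$$

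Theorem 3.2 with $\zeta=1/8$ now yields

$$\operatorname{dist}(\tilde\lambda,\mathbb R\lambda_t)\le\tau/4+K\sqrt\beta\,\tau+e^{-c'N}.$$

Since $\|\lambda\|=\|\lambda_t\|=s$, the component of $\lambda-\lambda_t$ along $\lambda_t$ has length at most $\tau^2/(2s)\le\tau/4$. Adding the three components of $z-z_t$, we get $\tau\le3\tau/4+K\sqrt\beta\,\tau$. So in all cases $\beta\ge c_3$, for a constant $c_3\in(0,1]$.

The normalization in (3.17) satisfies

$$\Big\|\frac{s\lambda^+}{\|\lambda^+\|}-\lambda_t\Big\|^2\le\frac s{\|\lambda^+\|}\|\lambda^+-\lambda_t\|^2,\qquad\|\lambda^+\|\ge s-\tau.$$

Put $\tau_1=c_3^2s_0/4$. If $4e^{-c'N}\le\tau\le\tau_1$, then (3.22) shows that one step multiplies $\tau^2$ by at most

$$\frac{1-3c_3^2/4}{1-c_3^2/4}\le1-\frac{c_3^2}2.$$

As long as $\|v\|>\xi/2$, we have $\tau>\xi/28\ge4e^{-c'N}$. Thus the iteration, if started within $\tau_1$ of $z_t$, reaches $\|v\|\le\xi/2$ in $O(\log(1/\xi))$ steps.

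Now we show that the initialization provides such a start. Let $3t_0\le t_1$. The mapping used there is a contraction with coefficient at most $(1-3t_0^2/25)^{1/2}$ and fixed point $z_{2t_0}$. Choose $n_0$ so that $\|z^\circ-z_{2t_0}\|\le c_2t_0/2$. By (3.19),

$$\|\lambda_{3t_0}\|\le\|\lambda^\circ\|\le\|\lambda_{t_0}\|\le s_*:=\|\lambda_\xi\|.$$

So every $s\in[\|\lambda^\circ\|,s_*]$ equals $\|\lambda_t\|$ for some $t\in[\xi,3t_0]$.

For all $t$ in this interval, $\operatorname{dist}(0,\Phi_tz_{2t_0})\le2Rt_0$. Theorem 3.2 gives

$$\operatorname{dist}(\lambda_{2t_0},\mathbb R\lambda_t)\le4R\zeta+2K(\zeta)Rt_0+e^{-c'N}.$$

Choose $\zeta$ small, then $t_0$ small, and let $N$ be large. The sine of the angle between $\lambda_{2t_0}$ and $\lambda_t$ is then as small as we wish on the whole interval. By continuity in $t$, so is the angle itself. Together with (3.18), this puts $(x^\circ,s\lambda^\circ/\|\lambda^\circ\|)$ within $\tau_1$ of $z_t$. Hence, for a suitable $K_1$, every run with $s\in[\|\lambda^\circ\|,s_*]$ succeeds.

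It follows that the first run succeeds and that $s_+\ge s_*$ throughout the search. The last successful run therefore has $s_*-\xi\le s\le R$. For its output, put $D=\|\tilde x-x_\xi\|$. We use only $\|v\|\le2\xi$. Monotonicity of $\Phi_0$ and (3.20) give

$$\mu D^2\le2\xi(D+2R)+\tilde ts(s_*-s)+\xi R^2,\qquad\tilde ts\le2D+2\xi+\xi R.$$

So $\mu D^2\le K\xi(1+D)$, and hence $D\le K\sqrt\xi$. By (3.18), $\|\tilde x-x^\dagger\|\le K\varepsilon$. There are $O(\log(1/\varepsilon))$ runs, each with $O(\log(1/\varepsilon))$ steps. This proves i).

Finally, let $\varepsilon<e^{-cN}$. At any point $z$, compute $\tilde z$ and $v$ as in (3.17), but with $\tilde\lambda=\hat\lambda$. Then $v\in\Phi_0\tilde z$, and

$$\langle v,z-z^\dagger\rangle\ge\langle v,z-\tilde z\rangle\ge4\|z-\tilde z\|^2\ge\|v\|^2/36.$$

If $\|v\|>\varepsilon^2$, the half-space $\{z':\langle v,z'-z\rangle\le0\}$ contains the ball of radius $\varepsilon^2/36$ about $z^\dagger$.

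Start from the ball of radius $R+1$ about $0$, and repeatedly make this cut at the centroid of the remaining set. By Grünbaum's theorem [13], each cut keeps at most the fraction $1-1/e$ of the volume. So we meet a point with $\|v\|\le\varepsilon^2$ within

$$KN\log(1/\varepsilon)\le K\log^2(1/\varepsilon)$$

cuts. At that point, $\mu\|\tilde x-x^\dagger\|^2\le\|v\|\,\|\tilde z-z^\dagger\|\le K\varepsilon^2$. □

**Remark 3.1.** Part ii) counts evaluations only, and ignores the cost of finding centroids. In part i), the other work is $O(N)$ arithmetic operations per step. We have not optimized the constants, and we make no claim for non-Gaussian matrices.

## 4. Applications

### 4.1. Split feasibility problem above the solvability threshold

For compact convex sets $C$ and $Q$, define the deterministic number

$$\Gamma=\mathbb E\max_{x\in C}\{\langle g,x\rangle-\varphi(\|x\|)\}.$$

The solvability statements in the next theorem are a routine use of Gordon's inequality; compare [2, 12, 18]. The new part is the complexity bound.

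**Theorem 4.1.** *Let $\mu,\eta\in(0,1]$ and $R\ge1$. Assume* C1), *and suppose that $C$, $Q$ and $f(0)$ lie in the balls of radius $R$ about the origin. The following statements hold outside a rare event.*

i) *If $\Gamma\le-\eta$, then $\operatorname{dist}(T(C),Q)\ge\eta/2$, so $\Omega=\emptyset$.*

ii) *If $\Gamma\ge\eta$, then $\Omega\ne\emptyset$.*

iii) *If $\Gamma\ge\eta$ and $\varphi(\operatorname{dist}(0,C))\ge\eta$, then, for every $\varepsilon\in(0,1/2]$, the solution of* (1.1) *can be computed to accuracy $\varepsilon$ with at most $K\log^2(1/\varepsilon)$ evaluations. The second assumption holds if $\operatorname{dist}(0,Q)\ge\eta$.*

*Proof.* By (2.1) and a finite grid in $[0,R]$, outside a rare event,

$$\sup_{0\le r\le R}|\operatorname{dist}(rh,Q)-\varphi(r)|\le\frac\eta8,\qquad\Big|\max_{x\in C}\{\pm\langle g,x\rangle-\varphi(\|x\|)\}-\Gamma\Big|\le\frac\eta8.$$

i) We have $\operatorname{dist}(T(C),Q)=\min_{x\in C,q\in Q}\max_{\|\lambda\|=1}\langle\lambda,Tx-q\rangle$. Apply Lemma 2.1 to $T^*$. The auxiliary value is

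$$\min_{x\in C}\{\operatorname{dist}(\|x\|h,Q)+\langle g,x\rangle\}\ge3\eta/4,$$

which proves the assertion.

ii) Apply Lemma 2.1 to $\min_{\|\lambda\|=1}\max_{x\in C,q\in Q}\langle\lambda,Tx-q\rangle$. Taking $q=P_Q(\|x\|h)$ shows that the auxiliary value is at least

$$\max_{x\in C}\{\langle g,x\rangle-\operatorname{dist}(\|x\|h,Q)\}\ge3\eta/4.$$

Hence, outside a rare event, $T(C)-Q$ contains the ball of radius $\eta/2$ about $0$.

iii) Since $0\in\operatorname{int}(T(C)-Q)$, the sum rule for normal cones [5] provides a multiplier $\lambda^\dagger$. If $\lambda^\dagger\ne0$, choose $x\in C$ and $q\in Q$ with $Tx-q=-\eta\lambda^\dagger/(2\|\lambda^\dagger\|)$. The normal cone inequalities give

$$\frac\eta2\|\lambda^\dagger\|\le\langle(I-f)x^\dagger,x-x^\dagger\rangle\le6R^2.$$

So C2) holds with $13R^2/\eta$ in place of $R$. Condition C3) holds because $\varphi$ is nondecreasing. Apply Theorem 3.3 with $\varepsilon$ divided by a constant. □

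### 4.2. Split common null point problem

Let $A_1,A_2$ be deterministic maximal monotone operators with nonempty zero sets $C=A_1^{-1}0$ and $Q=A_2^{-1}0$. Put $J_\gamma^{A_i}=(I+\gamma A_i)^{-1}$.

**Theorem 4.2.** *In the situation of Theorem* 3.3 i), *the conclusion remains true when $P_C$ and $P_Q$ are replaced by $J_\gamma^{A_1}$ and $J_\gamma^{A_2}$, provided that $\gamma\ge\gamma_0$. The number $\gamma_0$ may depend on $A_1,A_2,f,\varepsilon,\mu,\eta,R$, but not on $T$.*

*Proof.* As $\gamma\to\infty$, the resolvents converge pointwise to the projections [5]. They are nonexpansive and the spaces are finite-dimensional, so the convergence is uniform on bounded sets. For fixed $\varepsilon$ and $\|T\|\le2$, all queries lie in a ball that does not depend on $T$ or $\gamma$. Thus the error in each projection can be made uniformly as small as we wish.

The proof of Theorem 3.3 tolerates such errors. The initialization only needs accuracy $c_2t_0$, while the exact one attains $c_2t_0/2$. For $s\in[\|\lambda^\circ\|,s_*]$, the exact iteration reaches $\|v\|\le\xi/2$ in the allotted steps and keeps $\|\lambda^+\|\ge s_0/2$. Its steps are uniformly Lipschitz near this trajectory, so the perturbed run succeeds for large $\gamma$. At any perturbed success, the exact step from the same point has $\|v\|\le2\xi$, and its $\tilde x$ is within $\xi$ of the returned point. The final estimate of that proof therefore applies. □

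By [19, Section 4], this includes split minimum point, split equilibrium and split variational inequality problems, subject to C1)–C3). An additional fixed point constraint $x=Sx$ is covered if the projection onto $A_1^{-1}0\cap\operatorname{Fix}(S)$ is available. We do not claim the same bound from evaluations of $S$ alone.

## 5. Examples

**Example 5.1.** Let $d\ge10m$. Let $C$ be any closed convex set that contains the cube $[-d^{-1/2},d^{-1/2}]^d$, and let $Q$ be any closed convex set with $\operatorname{dist}(0,Q)=1/4$. Suppose that both lie in the balls of radius $R$ about the origin. Choosing $x=d^{-1/2}\operatorname{sign}g$ gives

$$\Gamma\ge\sqrt{\frac{2d}{\pi N}}-\sqrt{\frac mN+\frac1{16}}>\frac14.$$

So Theorem 4.1 iii) applies with $\eta=1/4$, for every $f$ satisfying C1) and $\|f(0)\|\le R$. The constants are the same for all such sets, whatever their boundaries.

**Example 5.2.** The exceptional direction in Theorem 3.2 cannot be removed. Let $d=2m$, $f=0$ and $Q=\{b\}$ with $\|b\|=1$. Put

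$$\lambda^\dagger=-(TT^*)^{-1}b,\qquad x^\dagger=-T^*\lambda^\dagger.$$

The variable $N/\|x^\dagger\|^2$ has the chi-square distribution with $m+1$ degrees of freedom. Hence $\|x^\dagger\|=\sqrt3+O(N^{-1/2})$ in probability.

Let $C$ be the ball of radius $r_N=\sqrt3+N^{-1/4}$ about $0$. With probability tending to one, $(x^\dagger,\lambda^\dagger)$ is a zero of $\Phi_0$, and the singular values of $T$ are bounded above and away from zero. For $t=1/N$, it follows that $z_t-(x^\dagger,\lambda^\dagger)\to0$ in probability.

Now consider

$$z=(x,\lambda)=\big(r_Nx^\dagger/\|x^\dagger\|,\ 2\lambda^\dagger\big).$$

Both $\operatorname{dist}(0,\Phi_tz)$ and $\|x-x_t\|$ tend to zero in probability, while $\|\lambda-\lambda_t\|$ stays away from zero. So, for $\zeta<1$, the left-hand side of (3.11) cannot be replaced by $\|\lambda-\lambda_t\|$. This is why the method searches for the length of the multiplier separately.
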